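# Trading Memory for Sensor-to-Actuator Messages in Finite Horizon Linear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite horizon linear controller $\mathbf K$ can be split into an encoder and a decoder that exchange $\operatorname{rank}\mathbf K$ scalar messages, provided that both have enough memory. We ask how many messages are needed when they are linear time-varying systems with only $p$ and $q$ states. For implementation to arbitrary accuracy, we characterize all feasible transmission schedules by four families of rank inequalities. This gives a min-max formula for the number of messages, computable in polynomial time. For controllers of order $n\le p+q$, the same number always suffices for exact implementation if and only if $\max\{p,q\}\ge n$. Below this threshold, zero error can require a number of messages proportional to the horizon $T$, although $6n$ messages achieve every positive error. Moreover, the exact minimum is NP-hard to approximate within $T^{1-\epsilon}$ for any fixed $\epsilon\in(0,1)$. Finally, for time-invariant controllers implemented to arbitrary accuracy, we express the asymptotic message rate in terms of minimal indices.

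## I. Introduction

When sensors and actuators are connected by a network, the controller can be divided between the two ends of the link. Aspeel, Nylof, Li and Ozay [1] showed that a suitable division, the *causal factorization*, reduces the number of messages to the rank of the controller. This saving relies on memory: the sensor accumulates measurements before transmitting, and the actuator reuses old messages. On small devices memory is scarce as well. In this work, we study how the number of messages depends on the memory available at each end.

### 1) Related works

Causal factorization was extended to approximate factorization under an $L_2$-gain constraint in [2], and to multi-agent systems in [3]. These works let the encoder and the decoder use their whole past. To our knowledge, the number of messages under limits on their state dimensions has not been studied.

The memory needed by an undivided time-varying system is given by the ranks of its Hankel blocks [4]. Splitting a time-invariant system into a cascade without adding states is the subject of minimal factorization [5]. There, the splitting is described by complementary invariant subspaces, or by a Riccati equation, and it may fail to exist. We use a time-varying form of this Riccati decoupling. In our problem, the number and timing of the signals between the factors must also be optimized.

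Three ideas come from other fields. First, when the sensor has unlimited memory and each input copies one past measurement, our problem is a form of offline paging, solved by Belady's rule [6]. Algorithm 1 extends this rule to subspaces and to a sender with limited memory. Second, an encoder and a decoder unrolled in time form a planar network. For planar networks, positroid theory describes the complex Zariski closure of the set of transfer matrices by rank conditions on boundary intervals [7], [8]. This is the closest general result to our Theorem 1, and it suggested the form of the conditions. Our proof does not use that theory, and it constructs real implementations. Third, the gap between exact and arbitrarily accurate implementation is analogous to the gap between tensor rank and border rank [9].

### 2) Contributions

We consider linear implementations, with $p$ encoder states and $q$ decoder states, of a linear controller of order $n$. There are three main results.

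First, we characterize the schedules that permit implementation to arbitrary accuracy, construct the implementations, and derive a formula for the least number of messages (Theorem 1 and Corollary 1). Second, for $p+q\ge n$, we prove that this formula also gives the exact minimum for all controllers of order $n$ if and only if $\max\{p,q\}\ge n$ (Theorem 2). The rank theorem of [1] is recovered when $p,q\ge n$. Third, we prove that the exact minimum is NP-hard to approximate, already for SISO controllers with $p=q=n/2$ (Theorem 3). We then apply the first result to controller design over open sets and to time-invariant controllers.

### 3) Notation

For integers $s\le t$, let $[s,t)=\{s,\dots,t-1\}$. For sets of times $I,J$, the matrix $\mathbf K[I,J]$ consists of the block rows in $I$ and the block columns in $J$. Empty matrices have rank zero. We write $b[s,t)=\sum_{\tau\in[s,t)}b_\tau$. For subspaces $\mathcal Z,\mathcal S$, let
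$$d(\mathcal Z\mid\mathcal S)=\dim\mathcal Z-\dim(\mathcal Z\cap\mathcal S)=\dim(\mathcal Z+\mathcal S)-\dim \mathcal S .$$
This quantity is nondecreasing in $\mathcal Z$.

## II. Problem statement

Consider measurements $y_t\in\mathbb R^{n_y}$ and inputs $u_t\in\mathbb R^{n_u}$ for $t=0,\dots,T$, stacked into $\mathbf y$ and $\mathbf u$. A *controller* is a block-lower-triangular matrix $\mathbf K$, acting by $\mathbf u=\mathbf{Ky}$. Its *order* is
$$n=\max_t\ \operatorname{rank}\mathbf K\big[[t,T+1),[0,t)\big].$$

**Definition 1 (Implementation).** A *schedule* is a sequence $b=(b_0,\dots,b_T)$ of nonnegative integers. A *$(p,q)$-implementation of $\mathbf K$ with schedule $b$* is a system
$$
\begin{aligned}
\xi_{t+1}&=A_t\xi_t+B_ty_t, &\qquad m_t&=C_t\xi_t+D_ty_t,\\
\eta_{t+1}&=F_t\eta_t+G_tm_t, & u_t&=H_t\eta_t+J_tm_t,
\end{aligned}\tag{1}
$$
with $\xi_t\in\mathbb R^p$, $\eta_t\in\mathbb R^q$, $m_t\in\mathbb R^{b_t}$, $\xi_0=0$ and $\eta_0=0$, such that $\mathbf u=\mathbf{Ky}$ for all $\mathbf y$. It uses $b[0,T+1)$ messages.

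The first line of (1) is the encoder and the second is the decoder. Their input-output matrices form a causal factorization $\mathbf K=\mathbf{DE}$ in the sense of [1]. The next example shows that there are two different ways to count messages when memory is limited.

**Example 1 (The cost of zero error).** Let $n_u=n_y=p=q=1$, $N\ge2$ and $T=2N+2$. Consider the controller
$$u_0=0,\quad u_1=\dots=u_N=y_1,\quad u_{N+1}=y_0,\quad u_{N+2}=\dots=u_{2N+1}=y_{N+1},\quad u_{2N+2}=y_1 .$$
It has rank 3 and order 2.

Suppose that an implementation sends nothing at some time $s\in[2,N+1)$ and at some time $t\in[N+2,2N+2)$. Then $\eta_s$ is a multiple of $y_1$ and $\eta_t$ is a multiple of $y_{N+1}$. Since $y_1$ is needed at the end, $\xi_t$ is a nonzero multiple of $y_1+cy_{N+1}$ for some $c$. This forces $\xi_s$ to be a multiple of $y_1$, so $y_0$ is lost before it is used. Hence at least $N-1$ messages are needed.

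Now fix $\epsilon>0$. The encoder stores $y_0$ at time 0. At time 1, it sends $y_1$ and stores $\xi=y_1+\epsilon y_0$. At time $N+1$, it sends $\xi$ and $y_{N+1}$, and the decoder applies $(\xi-y_1)/\epsilon=y_0$ and stores $y_{N+1}$. At time $2N+2$, the encoder sends $\xi$ again and the decoder applies it. This uses four messages, and the only error is $\epsilon y_0$ in the last input. ▲

**Problem 1.** Given $\mathbf K$, $p$ and $q$, find

- the least number $r_{p,q}(\mathbf K)$ of messages in a $(p,q)$-implementation of $\mathbf K$;
- the least number $\underline r_{p,q}(\mathbf K)$ such that $\mathbf K$ is a limit of controllers having $(p,q)$-implementations with that many messages.

Each number is $+\infty$ if no such implementations exist.

**Remark 1.** Memory here means the real numbers carried from one time step to the next. We do not count the coefficients in (1), which are computed offline, or the workspace used within a step. As in [1], encoders and decoders are linear, and quantization is not modeled. ◆

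## III. Method

For $0\le s\le t\le T+1$, define
$$
\begin{aligned}
\mathbf K^{00}_{s,t}&=\mathbf K\big[[s,t),[s,t)\big], &\quad \mathbf K^{01}_{s,t}&=\mathbf K\big[[s,T+1),[s,t)\big],\\
\mathbf K^{10}_{s,t}&=\mathbf K\big[[s,t),[0,t)\big], & \mathbf K^{11}_{s,t}&=\mathbf K\big[[s,T+1),[0,t)\big].
\end{aligned}\tag{2}
$$
The first superscript indicates whether measurements before $s$ are included. The second indicates whether inputs from $t$ onward are included. The *demand* of the interval $[s,t)$ is
$$\delta(s,t)=\max_{\alpha,\beta\in\{0,1\}}\Big(\operatorname{rank}\mathbf K^{\alpha\beta}_{s,t}-\alpha q-\beta p\Big)\ \ge 0 .\tag{3}$$

### A. Implementation to arbitrary accuracy

We use an auxiliary model in which the encoder can read the state of the decoder for free. An implementation *with read-back* is defined as in Definition 1, except that
$$\xi_{t+1}=A_t\xi_t+B_ty_t+W_t\eta_t .\tag{4}$$
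Our first main result is the following.

**Theorem 1.** *For any controller $\mathbf K$, integers $p,q\ge0$ and schedule $b$, the following are equivalent:*

*(i) $b[s,t)\ge\delta(s,t)$ for all $0\le s\le t\le T+1$;*

*(ii) $\mathbf K$ has a $(p,q)$-implementation with read-back and schedule $b$;*

*(iii) $\mathbf K$ is a limit of controllers that have $(p,q)$-implementations with schedule $b$.*

We describe the construction before giving the proof. Identify each scalar signal with the linear form in $\mathbf y$ that computes it. Let $\mathcal Y_t$ be the space of forms in $y_t$, and $\mathcal P_t$ the space of forms in $y_0,\dots,y_{t-1}$. Let $\pi_t$ be the projection onto $\mathcal P_t$ that deletes the coefficients of $y_t,\dots,y_T$. For $s\le t$, define
$$\mathcal Z^0_{s,t}=\operatorname{span}\{\text{entries of }u_s,\dots,u_{t-1}\},\qquad \mathcal Z^1_{s,t}=\pi_t\mathcal Z^0_{s,T+1},\qquad \mathcal H_t=\mathcal Z^1_{t,t},$$
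where $\mathbf u=\mathbf{Ky}$. The space $\mathcal H_t$ is what must be remembered at time $t$, and $\max_t\dim\mathcal H_t=n$. By (2) and the triangularity of $\mathbf K$,
$$\dim\mathcal Z^\beta_{s,t}=\operatorname{rank}\mathbf K^{1\beta}_{s,t},\qquad d(\mathcal Z^\beta_{s,t}\mid\mathcal P_s)=\operatorname{rank}\mathbf K^{0\beta}_{s,t}.\tag{5}$$

The key observation is that, for $s\le v$, the two families form a single chain after intersection with $\mathcal P_v$:
$$\mathcal Z^0_{s,v}\cap\mathcal P_v\subseteq\dots\subseteq\mathcal Z^0_{s,T+1}\cap\mathcal P_v=\mathcal Z^1_{s,T+1}\cap\mathcal P_v\subseteq\dots\subseteq\mathcal Z^1_{s,v}\cap\mathcal P_v.\tag{6}$$
The first half is immediate. For the second half, if $t\ge v$ and $z\in\mathcal Z^1_{s,t+1}\cap\mathcal P_v$, then $z=\pi_tz\in\mathcal Z^1_{s,t}$. The chain orders the available forms by urgency. The encoder will send the most urgent forms that the decoder lacks, and the decoder will keep the most urgent forms that it has.

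Given a subspace $\mathcal S$, an integer $k\ge 0$ and a finite chain $\mathfrak C$ of subspaces, define $\operatorname{Fill}(\mathcal S,k,\mathfrak C)$ as follows. Starting from $\mathcal S$, find the smallest member of $\mathfrak C$ not contained in the current space, and adjoin one of its vectors lying outside that space. Do this $k$ times, stopping early if all members are contained. For each $\mathcal C\in\mathfrak C$, the result has the following property:

> (∗) Either it contains $\mathcal C$, or it is the sum of $\mathcal S$ and the span of $k$ vectors of $\mathcal C$ that are independent modulo $\mathcal S$.

Indeed, as long as $\mathcal C$ is not contained in the current space, the procedure does not stop early, and it draws from a member contained in $\mathcal C$.

> **Algorithm 1** (Causal factorization with limited memory)
>
> **Require:** $\mathbf K,p,q,b$ satisfying (i).
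>
> 1. $\mathcal S_0:=\{0\}$
> 2. **for** $s=0,\dots,T$ **do**
> 3. $\quad\mathcal R_s:=\operatorname{Fill}\big(\mathcal S_s,\ b_s,\ \{\mathcal Z^\beta_{s,t}\cap\mathcal P_{s+1}: t\ge s+1,\ \beta=0,1\}\big)$ ▷ send
> 4. $\quad\mathcal S_{s+1}:=\operatorname{Fill}\big(\{0\},\ q,\ \{\mathcal Z^\beta_{s+1,t}\cap\mathcal R_s: t\ge s+1,\ \beta=0,1\}\big)$ ▷ keep
> 5. **return** the spaces $\mathcal R_s$ and $\mathcal S_s$

By induction, $\mathcal R_s\subseteq\mathcal P_{s+1}$, so both families are chains by (6). Their largest members give
$$\mathcal R_s\subseteq\mathcal S_s+\mathcal Z^1_{s,s+1},\qquad \mathcal S_{s+1}\subseteq\mathcal H_{s+1}\cap\mathcal R_s.\tag{7}$$

*Proof of Theorem 1.* **(iii) ⇒ (i).** Upper bounds on ranks are preserved under limits, so we may assume that $\mathbf K$ itself is implemented by (1). Fix $s,t,\alpha,\beta$, and set to zero all measurements outside the columns of $\mathbf K^{\alpha\beta}_{s,t}$. The inputs $u_s,\dots,u_{t-1}$ are linear functions of $\eta_s,m_s,\dots,m_{t-1}$. Since $y_t=\dots=y_T=0$, the later inputs are linear functions of these vectors and $\xi_t$. If $\alpha=0$, then $\eta_s=0$. Hence $\operatorname{rank}\mathbf K^{\alpha\beta}_{s,t}\le\alpha q+b[s,t)+\beta p$.

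**(i) ⇒ (ii).** We prove by induction on $s$ that Algorithm 1 satisfies
$$d(\mathcal Z^\beta_{s,t}\mid\mathcal S_s)\le b[s,t)+\beta p\qquad\text{for all }t\ge s\text{ and }\beta\in\{0,1\}.\tag{8}$$
For $s=0$, this follows from (5) and (i), because $\mathcal S_0=\mathcal P_0$. Assume (8) for some $s\le T$. Fix $t\ge s+1$ and $\beta$, and write
$$\mathcal Z=\mathcal Z^\beta_{s,t},\qquad \mathcal Z'=\mathcal Z^\beta_{s+1,t}\subseteq\mathcal Z,\qquad c=b[s+1,t)+\beta p .$$

Apply (∗) to line 3. In the first case, $\mathcal R_s$ contains $\mathcal Z\cap\mathcal P_{s+1}$, and hence $\mathcal Z'\cap\mathcal P_{s+1}$. Then (5) and (i) give
$$d(\mathcal Z'\mid\mathcal R_s)\le d(\mathcal Z'\mid\mathcal P_{s+1})=\operatorname{rank}\mathbf K^{0\beta}_{s+1,t}\le c .$$
In the second case, the induction hypothesis gives
$$d(\mathcal Z'\mid\mathcal R_s)\le d(\mathcal Z\mid\mathcal R_s)=d(\mathcal Z\mid\mathcal S_s)-b_s\le c .$$
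For $t=s+1$ and $\beta=0$, we have $\mathcal Z\subseteq\mathcal P_{s+1}$ and $c=0$, so both cases also yield
$$\mathcal Z^0_{s,s+1}\subseteq\mathcal R_s .\tag{9}$$

Now apply (∗) to line 4. In the first case, $\mathcal S_{s+1}$ contains $\mathcal Z'\cap\mathcal R_s$, so $d(\mathcal Z'\mid\mathcal S_{s+1})\le d(\mathcal Z'\mid\mathcal R_s)\le c$. In the second case, $\mathcal S_{s+1}$ is a $q$-dimensional subspace of $\mathcal Z'$, and (5) and (i) give
$$d(\mathcal Z'\mid\mathcal S_{s+1})=\operatorname{rank}\mathbf K^{1\beta}_{s+1,t}-q\le c .$$
This proves (8).

By (7), $\mathcal S_s\subseteq\mathcal H_s$. By (8) with $t=s$ and $\beta=1$, its codimension is at most $p$. Let $\eta_s$ list a basis of $\mathcal S_s$, and let $\xi_s$ list a basis of a complement of $\mathcal S_s$ in $\mathcal H_s$. Pad these lists with zeros to lengths $q$ and $p$. Both vanish for $s=0$. Since $\pi_s\mathcal Z^1_{s,s+1}=\mathcal H_s$, we have $\mathcal Z^1_{s,s+1}\subseteq\mathcal H_s+\mathcal Y_s$. Together with $\mathcal H_{s+1}\subseteq\mathcal Z^1_{s,s+1}$ and (7), this gives
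$$\mathcal H_{s+1}+\mathcal R_s\subseteq\mathcal H_s+\mathcal Y_s.\tag{10}$$

It follows that $\xi_{s+1}$ has the form (4), and that each vector adjoined in line 3 is a combination of the entries of $\xi_s$, $y_s$ and $\eta_s$. Deleting the $\eta_s$ terms from these vectors does not change $\mathcal R_s$. Let $m_s$ list the resulting forms, padded with zeros to length $b_s$. Then $m_s$ is a function of $(\xi_s,y_s)$, and the entries of $(\eta_s,m_s)$ span $\mathcal R_s$. By (7) and (9), $\eta_{s+1}$ and $u_s$ are linear functions of $(\eta_s,m_s)$.

**(ii) ⇒ (iii).** There is nothing to prove if $q=0$. Otherwise, fix $\epsilon>0$ and let $L_0=0\in\mathbb R^{p\times q}$. For $t=0,\dots,T$, choose $|\epsilon_t|\le\epsilon$ such that
$$F'_t=F_t+\epsilon_tI+G_tC_tL_t$$
is invertible, and set $L_{t+1}=(A_tL_t+W_t)(F_t')^{-1}$. Replace $F_t$ by $F_t+\epsilon_tI$ in the implementation with read-back. The resulting controller $\mathbf K_\epsilon$ is a fixed polynomial function of $(\epsilon_0,\dots,\epsilon_T)$ that equals $\mathbf K$ at zero. Hence $\mathbf K_\epsilon\to\mathbf K$ as $\epsilon\to0$.

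In the perturbed system, put $\xi'_t=\xi_t-L_t\eta_t$ and $m'_t=m_t-C_tL_t\eta_t$. Substitution gives
$$
\begin{aligned}
\xi'_{t+1}&=A_t\xi'_t+B_ty_t-L_{t+1}G_tm'_t, &\qquad m'_t&=C_t\xi'_t+D_ty_t,\\
\eta_{t+1}&=F'_t\eta_t+G_tm'_t, & u_t&=(H_t+J_tC_tL_t)\eta_t+J_tm'_t .
\end{aligned}
$$
The state $\eta_t$ is absent from the first equation because its coefficient is $A_tL_t+W_t-L_{t+1}F'_t=0$. After substituting $m'_t$ into that equation, this is a $(p,q)$-implementation of $\mathbf K_\epsilon$ with schedule $b$. ∎

Theorem 1 solves the second part of Problem 1.

**Corollary 1.** *Let $\mathbf K$ have order $n$. If $p+q<n$, then $\underline r_{p,q}(\mathbf K)=+\infty$. Otherwise,*
$$\underline r_{p,q}(\mathbf K)=\max_{0=t_0<t_1<\dots<t_k=T+1}\ \sum_{i=1}^k\delta(t_{i-1},t_i),\tag{11}$$
*where the maximum is over all partitions of the horizon into intervals. For rational $\mathbf K$, this number and an optimal schedule can be computed in polynomial time.*

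*Proof.* Finitely many schedules have a given total, so any approximating sequence with that total has a subsequence with a fixed schedule. Thus $\underline r_{p,q}(\mathbf K)$ is the least total of a schedule satisfying (i). The inequalities with $s=t$ say exactly that $n\le p+q$. Summing the other inequalities over a partition shows that the total is at least the right-hand side of (11).

Conversely, define
$$f(0)=0,\qquad f(t)=\max_{0\le s<t}\big(f(s)+\delta(s,t)\big),\qquad b_t=f(t+1)-f(t).$$
Then $b[s,t)=f(t)-f(s)\ge\delta(s,t)\ge0$ for $s<t$, and the total $f(T+1)$ equals the right-hand side of (11). The computation uses the ranks of $O(T^2)$ submatrices of $\mathbf K$. ∎

### B. Exact implementation

Our second main result determines for which memory sizes the limit in Theorem 1 can always be dispensed with.

**Theorem 2.** *Let $n\ge1$ and $p+q\ge n$.*

*(a) If $\max\{p,q\}\ge n$, then every controller of order $n$ has a $(p,q)$-implementation with every schedule satisfying (i). In particular, $r_{p,q}(\mathbf K)=\underline r_{p,q}(\mathbf K)$.*

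*(b) If $\max\{p,q\}<n$, then for every $N\ge1$ there is a SISO controller of order $n$, with $T+1=3n+nqN$, such that $\underline r_{p,q}(\mathbf K)\le6n$ and $r_{p,q}(\mathbf K)\ge N$.*

Part (b) and the hardness result below use the same class of SISO controllers. A *register controller* has $n$ registers, initially zero. At each time it performs one of two operations:

- a *swap* sets $u_t$ to the content of one register, and then overwrites that register with $y_t$;
- a *query* sets $u_t$ to a linear combination of the contents, and ignores $y_t$.

It starts by swapping registers $1,\dots,n$ (the *load*) and ends by doing so again (the *flush*). Let $\mathcal V$ be a nonzero subspace of the span of the current contents. A *test* of $\mathcal V$ consists of $N$ consecutive rounds, each of which queries a basis of $\mathcal V$.

Between the load and the flush, the contents are $n$ distinct measurements. Each of them will be output by a swap, and all later inputs are combinations of them and of later measurements. Therefore the contents form a basis of $\mathcal H_t$. At all other times $\dim\mathcal H_t\le n$, so the order is $n$.

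**Lemma 1.** *Consider a $(p,q)$-implementation of a register controller with fewer than $N$ messages. Let $\mathcal X_t$ and $\mathcal S_t$ be the spans of the entries of $\xi_t$ and $\eta_t$. Then*
$$\mathcal H_t\subseteq\mathcal X_t+\mathcal S_t,\qquad \pi_s\mathcal X_t\subseteq\mathcal X_s\quad\text{for }s\le t.\tag{12}$$
*Moreover, each test of a subspace $\mathcal V$ contains a time $t$ at which $\mathcal V\subseteq\mathcal S_t$.*

*Proof.* If $y_t,\dots,y_T$ are zero, then $u_t,\dots,u_T$ are linear functions of $(\xi_t,\eta_t)$. If $y_s,\dots,y_T$ are zero, then $\xi_t$ is a linear function of $\xi_s$. This gives (12). Each test has a round without messages. If that round starts at time $t$, all its inputs are linear functions of $\eta_t$. ∎

*Proof of Theorem 2.* **(a)** Suppose $p\ge n$. In the proof of (i) ⇒ (ii), let $\xi_s$ list a basis of the whole space $\mathcal H_s$, and let $m_s$ list the vectors adjoined in line 3, both padded with zeros. By (10), $\xi_{s+1}$ and $m_s$ are functions of $(\xi_s,y_s)$, so no read-back is used.

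Suppose instead that $q\ge n$. Let $\mathbf K^\sharp$ be obtained from $\mathbf K$ by transposing and reversing time. It is a controller of order $n$. This operation preserves the state dimension of a state-space system and reverses the order of a cascade. It therefore turns $(p,q)$-implementations into $(q,p)$-implementations with the reversed schedule. If $b$ satisfies (i) for $\mathbf K$, then it satisfies (iii). Hence the reversed schedule satisfies (iii), and thus (i), for $\mathbf K^\sharp$ with memories $(q,p)$. By the first case, $\mathbf K^\sharp$ has an exact implementation with that schedule. Applying $\sharp$ again gives one for $\mathbf K$.

**(b)** The assumptions imply $1\le q<n$. Consider the following register controller. After the load, for $j=1,\dots,n$, test the span $\mathcal V_j$ of the $q$ most recently stored measurements, and then swap register $j$. Finish with the flush. This takes $3n+nqN$ steps, and each swap outputs the oldest content.

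With read-back, let the decoder hold the $q$ newest contents and the encoder the other $n-q\le p$. Tests need no messages. At a swap, the encoder sends the oldest content and the new measurement, and reads back the content that the decoder discards. There are $3n$ swaps, so Theorem 1 gives $\underline r_{p,q}(\mathbf K)\le6n$.

Suppose that a $(p,q)$-implementation uses fewer than $N$ messages. Denote the stored measurements by $a_1,a_2,\dots$ in order of arrival. During test $j$, the contents are $a_j,\dots,a_{j+n-1}$, and $\mathcal V_j\subseteq\operatorname{span}\{a_i:i>j\}$ because $q<n$. Lemma 1 gives a time $t_j$ in this test with $\mathcal V_j\subseteq\mathcal S_{t_j}$. Equality holds since $\dim\mathcal V_j=q$. By (12), $\mathcal X_{t_j}$ then contains $a_j+v_j$ for some $v_j\in\mathcal V_j$, and $\mathcal X_{t_1}$ contains
$$\pi_{t_1}(a_j+v_j)\in a_j+\operatorname{span}\{a_{j+1},\dots,a_n\},\qquad j=1,\dots,n .$$
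These $n$ forms are independent, which contradicts $p<n$. ∎

**Remark 2 (Relation to rank and sparsity).** Changing a superscript in (2) from 0 to 1 appends a submatrix of a Hankel block, and so raises the rank by at most $n$. Hence the terms with $\beta=1$ in (3) are redundant when $p\ge n$, and those with $\alpha=1$ are redundant when $q\ge n$.

If $p,q\ge n$, the sum in (11) adds the ranks of diagonal blocks, and the coarsest partition is optimal. Thus $r_{p,q}(\mathbf K)=\operatorname{rank}\mathbf K$, which is [1, Theorem 1] with a bound on the memory.

If $p\ge n$ and $q=0$, the finest partition is optimal, and $r_{p,q}(\mathbf K)$ is the sum of the ranks of the block rows. If $p=0$ and $q\ge n$, it is the sum of the ranks of the block columns. For SISO controllers, these are the numbers of nonzero rows and columns, the sparsity counts used as benchmarks in [1]. ◆

### C. Computational complexity

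Corollary 1 and Theorem 2 compute $r_{p,q}(\mathbf K)$ in polynomial time when one side can store the whole state of the controller. Our third main result shows that, unless P = NP, this cannot be done in general, even very roughly.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. Given a SISO controller $\mathbf K$ with integer entries and even order $n$, and $p=q=n/2$, it is NP-hard to distinguish between $r_{p,q}(\mathbf K)\le T^{\epsilon}$ and $r_{p,q}(\mathbf K)\ge T^{1-\epsilon}$.*

The idea is that a subspace meeting two planes with a common line must either contain that line or meet their sum in dimension at least two. We force the memory of the encoder to make this choice once for each vertex of a graph.

*Proof.* We reduce from vertex cover, which is NP-complete [10]. An instance is a graph with vertices $1,\dots,k$ and $e$ edges, and an integer $1\le\kappa\le k$. The question is whether some set of at most $\kappa$ vertices meets every edge.

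**Construction.** Take $n=4k$ registers, labeled $i1,i2,i3,i4$ for $i=1,\dots,k$, and let $p=q=2k$. Form two ordered lists of $2k$ pairs of registers:

- the first list is $\{i2,i4\},\{i1,i3\}$ for $i=1,2,\dots,k$;
- the second list is $\{i3,i4\},\{i1,i2\}$ for $i=k,k-1,\dots,1$.

To *run* a list means to do the following for $j=1,\dots,2k$. Swap both registers of the $j$-th pair, and then test the $j$-dimensional space spanned by the pair sums of the first $j$ pairs. A pair sum is the sum of the two contents of a pair.

Between the load and the flush, the controller has three phases.

1. Run the first list. Denote the resulting contents by $z_{i1},\dots,z_{i4}$, and let $\mathcal O$ be the span of the $3k$ forms $z_{i1},z_{i2},z_{i3}$.
2. For each edge $\{i,i'\}$, test $\operatorname{span}\{z_{i1}-z_{i'1}\}$. Then test the subspace $\mathcal V_0\subseteq\mathcal O$ spanned by the coefficient vectors $(1^h,2^h,\dots,(3k)^h)$ for $0\le h<2k-\kappa$.
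3. Run the second list.

A nonzero polynomial of degree less than $2k-\kappa$ has fewer than $2k-\kappa$ roots. Hence $\dim\mathcal V_0=2k-\kappa$, and every nonzero element of $\mathcal V_0$ has more than $k+\kappa$ nonzero coefficients.

There are $16k$ swaps and $4k+e+1$ tests, each of a space of dimension at most $2k$. Put
$$M=16k+4k(4k+e+1),\qquad N=M^{\lceil1/\epsilon\rceil}.$$
Then $N\le T\le MN$. Thus $\mathbf K$ can be written down in polynomial time, $M\le T^\epsilon$, and $N\ge T/M\ge T^{1-\epsilon}$.

**A small cover gives an implementation with at most $M$ messages.** Let $\Gamma$ be a cover with $|\Gamma|\le\kappa$. Assign to the encoder the registers $i2,i3$ for $i\in\Gamma$, and $i1,i4$ for $i\notin\Gamma$. It stores their contents at all times. Denote their span by $\mathcal X_t$.

Every tested space meets $\mathcal X_t$ only in zero. In phases 1 and 3, this holds because the encoder owns exactly one register of each pair. For an edge, it holds because one endpoint is in $\Gamma$. For $\mathcal V_0$, it holds because the elements of $\mathcal X_t\cap\mathcal O$ have at most $k+|\Gamma|$ nonzero coefficients.

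Outside tests, the decoder stores the other $2k$ registers. A swap costs one message: the old content if the encoder owns the register, and the new measurement otherwise. At the first step of a test of $\mathcal V$, the encoder sends its $2k$ contents. The decoder then knows $\mathcal H_t$, and stores a basis of a complement of $\mathcal X_t$ in $\mathcal H_t$ that contains $\mathcal V$. This lets it answer all the queries. At the last step of the test, the encoder sends its contents again, and the decoder recovers its own registers. The total is at most $M$ messages.

**An implementation with fewer than $N$ messages gives a small cover.** Use the notation of Lemma 1. Between the load and the flush, $\dim\mathcal H_t=p+q$. So (12) forces $\mathcal H_t=\mathcal X_t\oplus\mathcal S_t$ and $\dim\mathcal X_t=2k$. Consequently, each test of a space $\mathcal V$ contains a time $t$ with
$$\mathcal X_t\cap\mathcal V=\{0\}.\tag{13}$$
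For times $s\le t$ in phase 2, $\pi_s$ is the identity on $\mathcal H_t$. By (12), $\mathcal X_t$ therefore equals a fixed space $\mathcal X$ throughout phase 2.

Let $\mathcal F_j$ be the span of the forms $z$ in the last $j$ pairs of the first list. Define $\mathcal G_j$ in the same way from the second list. We claim that
$$\dim(\mathcal X\cap\mathcal F_j)\ge j,\qquad\dim(\mathcal X\cap\mathcal G_j)\ge j,\qquad j=0,\dots,2k.\tag{14}$$
This is clear for the index $2k$. We prove it for the index $2k-j$, where $1\le j\le 2k$.

Let $t$ satisfy (13) in the $j$-th test of phase 1. Both $\pi_t\mathcal X\subseteq\mathcal X_t$ and the tested space lie in the $2j$-dimensional span of the forms $z$ stored so far. Thus $\dim\pi_t\mathcal X\le j$. The kernel of $\pi_t$ on $\mathcal X$ is $\mathcal X\cap\mathcal F_{2k-j}$, which therefore has dimension at least $2k-j$.

Next, let $t$ satisfy (13) in the $j$-th test of phase 3, and let $s$ be a time in phase 2. The kernel of $\pi_s$ on $\mathcal H_t$ is spanned by the $2j$ new contents, and it contains the tested space. By (13), it meets $\mathcal X_t$ in dimension at most $j$. Hence $\pi_s\mathcal X_t$ has dimension at least $2k-j$. It lies in $\mathcal X$ by (12), and in $\pi_s\mathcal H_t=\mathcal G_{2k-j}$. This proves (14).

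The orders of the two lists give, for every vertex $i$,
$$\mathcal F_{2(k-i)+1}\cap\mathcal G_{2i}=\operatorname{span}\{z_{i1},z_{i3}\},\qquad \mathcal F_{2(k-i)+2}\cap\mathcal G_{2i-1}=\operatorname{span}\{z_{i1},z_{i2}\}.$$
In both cases the indices add up to $2k+1>\dim\mathcal X$. By (14), $\mathcal X$ contains a nonzero vector of each of these two planes.

Let $\Gamma=\{i:z_{i1}\notin\mathcal X\}$. For $i\in\Gamma$, the two vectors are independent, since the planes meet only in $\operatorname{span}\{z_{i1}\}$. Different vertices involve disjoint sets of measurements, so $\dim(\mathcal X\cap\mathcal O)\ge k+|\Gamma|$. On the other hand, (13) for $\mathcal V_0$ gives
$$\dim(\mathcal X\cap\mathcal O)\le3k-(2k-\kappa)=k+\kappa .$$
Thus $|\Gamma|\le\kappa$. Finally, (13) for an edge $\{i,i'\}$ shows that $z_{i1}$ and $z_{i'1}$ are not both in $\mathcal X$. Hence $\Gamma$ is a cover. ∎

**Remark 3 (Conditioning).** If $r_{p,q}(\mathbf K)>\underline r_{p,q}(\mathbf K)$, the coefficients of implementations with $\underline r_{p,q}(\mathbf K)$ messages must diverge as the error tends to zero. Otherwise, a subsequence would converge to an exact implementation. The gain $1/\epsilon$ in Example 1 illustrates this. By Theorem 2(a), enlarging either memory to $n$ gives an exact implementation with the same schedule. ◆

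### D. Controller design

In [1], the controller is itself chosen subject to polyhedral safety constraints. Let $\mathbf P$ be the strictly block-lower-triangular matrix of the plant from $\mathbf u$ to $\mathbf y$. The Youla parameter is $\mathbf Q=\mathbf K(I-\mathbf{PK})^{-1}$, and $\mathbf K=\mathbf Q(I+\mathbf{PQ})^{-1}$. The closed-loop responses are continuous in $\mathbf K$. Hence, for compact sets of initial states and noises, the controllers that satisfy the safety inequalities strictly form an open set. Over such a set, the gap of Theorem 2 does not affect the optimal number of messages.

**Corollary 2.** *Let $\mathcal K$ be an open subset of the space of controllers. Some controller in $\mathcal K$ has a $(p,q)$-implementation with schedule $b$ if and only if some controller in $\mathcal K$ satisfies (i). Moreover, (i) is a family of rank bounds on matrices that are affine in $\mathbf Q$, since for all sets of times $I,J$,*
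$$\operatorname{rank}\mathbf K[I,J]=\operatorname{rank}\begin{bmatrix}\mathbf Q[I,:]\\ \mathbf\Psi[J^c,:]\end{bmatrix}-n_y|J^c|,$$
*where $\mathbf\Psi=\mathrm{Id}+\mathbf{PQ}$ and $J^c=[0,T+1)\setminus J$.*

*Proof.* The first claim follows from (i) ⇔ (iii) and openness. For the second, multiply the stacked matrix on the right by $\mathbf\Psi^{-1}$. Its upper part becomes $\mathbf K[I,:]$, and its lower part becomes the block rows $J^c$ of the identity. Using these rows to eliminate the block columns $J^c$ gives the formula. ∎

The resulting design problem is still rank constrained, and we make no claim that it is tractable.

### E. Time-invariant controllers

Let $K(z)$ be a proper real rational $n_u\times n_y$ matrix with McMillan degree $n$ and normal rank $\rho$. Let $\mathbf K_T$ be its block Toeplitz matrix over the times $0,\dots,T$. Denote its left minimal indices by $\lambda_1,\dots,\lambda_{n_u-\rho}$ and its right minimal indices by $\mu_1,\dots,\mu_{n_y-\rho}$. We use the following fact [11]: the polynomial row vectors $v(z)$ of degree less than $\ell$ with $v(z)K(z)=0$ form a space of dimension $\sum_i\max\{\ell-\lambda_i,0\}$. The same holds on the right with the $\mu_j$.

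**Corollary 3.** *If $p+q\ge n$, then*
$$\lim_{T\to\infty}\frac{\underline r_{p,q}(\mathbf K_T)}{T+1}=\rho+\sup_{\ell\ge1}\frac1\ell\max\Big\{\sum_i\min\{\ell,\lambda_i\}-q,\ \sum_j\min\{\ell,\mu_j\}-p\Big\},\tag{15}$$
*where $\ell$ ranges over the integers. If $\max\{p,q\}\ge n$, the same holds for $r_{p,q}$.*

*Proof.* Let $\varrho_{\alpha\beta}(\ell)$ be the ranks of the matrices (2) for an interval of length $\ell$ in the doubly infinite Toeplitz matrix, with $[0,t)$ and $[s,T+1)$ replaced by half-lines. By the Cayley–Hamilton theorem, rows and columns more than $n$ steps away from the interval do not affect these ranks. The ranks for $\mathbf K_T$ are therefore at most $\varrho_{\alpha\beta}(t-s)$, with equality when $s\ge n$ and $t\le T+1-n$.

The left null vectors of $\ell$ consecutive block rows are the coefficient sequences of the polynomial left null vectors of $K(z)$ of degree less than $\ell$. The analogous statement holds for columns. Hence
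$$\varrho_{10}(\ell)=\rho\ell+\sum_i\min\{\ell,\lambda_i\},\qquad\varrho_{01}(\ell)=\rho\ell+\sum_j\min\{\ell,\mu_j\}.$$

The function $\varrho_{00}$ is superadditive by block triangularity, and $\varrho_{00}\le\varrho_{10}$. The function $\varrho_{11}-n$ is also at most $\varrho_{10}$, because the Hankel block has rank $n$. To see that it is superadditive, consider the matrix with rows at times $\ge0$ and columns at times $<\ell+\ell'$. Its columns at times $<\ell$ have rank $\varrho_{11}(\ell)$, its rows at times $\ge\ell$ have rank $\varrho_{11}(\ell')$, and they intersect in the Hankel block. The Frobenius rank inequality gives
$$\varrho_{11}(\ell)+\varrho_{11}(\ell')\le\varrho_{11}(\ell+\ell')+n .$$
Any superadditive $g\le\varrho_{10}$ satisfies $g(\ell)\le\lim_{h\to\infty}\varrho_{10}(h\ell)/h=\rho\ell$. Thus $\varrho_{00}(\ell)\le\rho\ell$ and $\varrho_{11}(\ell)-p-q\le\rho\ell$.

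Let $R$ be the right-hand side of (15). Letting $\ell\to\infty$ shows that $R\ge\rho$. The bounds above give $\delta(s,t)\le R(t-s)$, so $\underline r_{p,q}(\mathbf K_T)\le R(T+1)$ by (11).

Conversely, fix $\ell$ and use a partition with $\lfloor(T+1-2n)/\ell\rfloor$ intervals of length $\ell$ inside $[n,T+1-n)$. By (11), the lower limit in (15) is at least $\max\{\varrho_{10}(\ell)-q,\ \varrho_{01}(\ell)-p\}/\ell$. The supremum of this quantity over $\ell$ is $R$. The last claim follows from Theorem 2(a). ∎

The implementations in Corollary 3 may be time-varying, and no bound on their coefficients uniform in $T$ is asserted.

## IV. Worked examples

The introductory example of [1] is the SISO controller
$$\mathbf K=\begin{bmatrix}5&&&\\10&0&&\\0&3&4&\\15&6&8&0\end{bmatrix},$$
which has rank 2 and order 2. By Corollary 1, it needs at least two states in total. By Remark 2, placing both at the sensor costs $r_{2,0}=4$ messages, and placing both at the actuator costs $r_{0,2}=3$. Placing one at each end gives $r_{1,1}=2$. The encoder sends $m_0=5y_0$, stores $3y_1$, and sends $m_2=3y_1+4y_2$. The decoder stores $m_0$ and later $3m_0+2m_2$.

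In Example 1, split the horizon at time $N+3$. The diagonal block of the first interval has rank 3. The rows of the second interval have rank 2, so its demand is at least $2-q=1$. By (11), the four-message construction is optimal. Thus this controller has
$$\operatorname{rank}\mathbf K=3,\qquad\underline r_{1,1}(\mathbf K)=4,\qquad r_{1,1}(\mathbf K)\ge N-1 .$$

Finally, let $K(z)=\begin{bmatrix}1&g(z)\end{bmatrix}^\top$, where $g$ is a proper scalar transfer function of degree $n\ge1$. Then $\rho=1$ and $\lambda_1=n$, and there are no right minimal indices. For $0\le q\le n$ and $p\ge n-q$, formula (15) gives $2-q/n$ messages per step. Whatever the poles and zeros of $g$, each state moved from the sensor to the actuator saves one message every $n$ steps.

## V. Conclusion

We studied how the memory of a linear encoder and decoder limits the savings offered by causal factorization. For implementation to arbitrary accuracy, the ranks of four families of submatrices determine all feasible schedules and the least number of messages. For exact implementation, the same answer holds whenever one side can store the whole state of the controller. Otherwise, the exact number can be arbitrarily larger, and it is NP-hard to approximate in general. The tradeoff under bounded coefficients or finite word length remains open.
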